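# The Weakest Constraint Qualification for Local Linear Convergence of Multiplier Methods with Partial Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method of multipliers when some constraints are eliminated by a quadratic penalty and the others, which define a closed set $X$, are retained. The subproblems are solved exactly over a fixed neighborhood of the solution. When nothing is retained, second-order sufficiency alone is known to give local linear convergence. We determine the sets $X$ for which this remains true. A locally uniform linear rate holds for all costs and eliminated constraints that satisfy a second-order growth condition if and only if the convex hulls of certain small pieces of $X$ are polyhedral up to second-order errors. We also characterize when a large penalty parameter $c$ makes the convergence ratio arbitrarily small, and we obtain the ratio $O(1/c)$ when the retained constraints have an error bound. Under second-order sufficiency alone, $r\ge2$ retained quadratic equations can slow the multipliers to the rate $k^{-1/(2^r-2)}$, and one retained $C^\infty$ equation can make the method cycle for every fixed $c\ge2$.

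**Key Words.** Multiplier methods, partial elimination of constraints, constraint qualifications, rate of convergence, lower bounds.

## 1. Introduction

Consider the problem

$$\text{minimize } q(x),\qquad \text{subject to } h(x)=0,\quad x\in X, \tag{1}$$

where $q:R^n\to R$ and $h:R^n\to R^m$ are twice continuously differentiable and $X$ is closed. We place the local minimum of interest at the origin and take $q(0)=0$. With prime denoting transposition, let

$$L_c(x,\lambda)=q(x)+\lambda'h(x)+\tfrac12c\|h(x)\|^2. \tag{2}$$

The method of multipliers with partial elimination of constraints is

$$x_k\in\operatorname*{argmin}_{x\in X\cap B}L_{c_k}(x,\lambda_k),\qquad \lambda_{k+1}=\lambda_k+c_kh(x_k), \tag{3}$$

where $B$ is a fixed closed ball about the origin. Typically,

$$X=\{x:\ l_j(x)=0,\ j\in J_0;\quad l_j(x)\le0,\ j\in J_1\}, \tag{4}$$

with finitely many twice continuously differentiable functions $l_j$, which we may assume to vanish at the origin. The following kinds of retained sets will serve as illustrations.

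**Example 1.1.** *Constraints with an Error Bound.* The set is given by (4) and, for some $K$ and all $x$ near the origin,

$$\operatorname{dist}(x,X)\le K\nu(x),\qquad \nu(x)=\sum_{j\in J_0}|l_j(x)|+\sum_{j\in J_1}\max[0,l_j(x)]. \tag{5}$$

This includes linear constraints and constraints that satisfy the Mangasarian–Fromovitz condition.

**Example 1.2.** *Disjunctive Constraints.* The set is a finite union of sets of the preceding kind. Complementarity and cardinality constraints on the variables are of this form.

**Example 1.3.** *Analytic Equations.* Here $X=\{x:l(x)=0\}$, with $l$ real analytic, and Guignard's condition holds: the polar of the tangent cone of $X$ at the origin is the range of $\nabla l(0)$.

**Example 1.4.** *Cones.* The set is a closed cone, not necessarily convex.

Bertsekas (Ref. 1) observed that several approximation procedures for constrained and nondifferentiable problems are instances of (3). For retained equations, his Proposition 3.1 bounds the errors in $x_k$ and $\lambda_{k+1}$ by $M/c_k$ times the error in $\lambda_k$. It assumes second-order sufficiency and linear independence of all the constraint gradients.

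When every constraint is eliminated, Fernández and Solodov (Ref. 2) showed that no constraint qualification is needed, provided the initial multiplier is close to one that satisfies second-order sufficiency. Hang and Sarabi (Ref. 3) extended this to composite problems with a retained convex polyhedron. Both works allow inexact minimization. For retained nonlinear constraints, the analysis of Ref. 4 requires unique multipliers. Other local results assume strong variational sufficiency (Ref. 5) or an error bound for the optimality system (Ref. 6). For convex problems, the rate is known to be governed by the growth of the dual function, and nonpolyhedral cones are known to be an obstacle to the required error bounds (Refs. 7–9).

This paper determines how far the linear independence assumption of Ref. 1 can be weakened. As Gould and Tolle (Ref. 10) did for the existence of multipliers, we fix the retained set and require the conclusion for every choice of the remaining data, subject here to second-order growth.

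Section 2 introduces two geometric conditions, (H) and (T). Section 3 shows that (H) is necessary and sufficient for a locally uniform linear rate. When (H) fails, the rate already fails for a quadratic cost and at most two linear eliminated constraints. Given (H), condition (T) is necessary and sufficient for the ratio to tend to zero as $c\to\infty$. In particular, we obtain linear convergence for Examples 1.1–1.3 and the ratio $M/c$ for Example 1.1, with no rank assumption on $\nabla h(0)$. Section 4 gives lower bounds for the cases where the conditions fail. All results concern exact minimization in (3).

## 2. Conditions on the Retained Set

We denote the closed unit ball by $U$ and the polar of a cone $G$ by $G^\circ$. We often use Hoffman's lemma (Ref. 11): the distance to the solution set of a consistent system of linear inequalities is at most a constant times the violation, the constant depending only on the matrix.

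Our second-order assumption is the following.

**(Q)** There exist $\bar\lambda\in R^m$, $\rho\ge0$, and $a>0$ such that $L_\rho(x,\bar\lambda)\ge a\|x\|^2$ for all $x\in X\cap B$.

**Lemma 2.1.** Let $X$ be given by (4), and let $(\bar\lambda,\bar\mu)$ be Kuhn–Tucker multipliers at the origin. Assume second-order sufficiency: the Hessian $H$ of $q+\bar\lambda'h+\bar\mu'l$ at the origin satisfies $g'Hg>0$ for every $g\ne0$ that satisfies the linearized constraints and $\bar\mu'\nabla l(0)'g=0$. Then (Q) holds if $B$ is small enough.

**Proof.** Otherwise, there are nonzero $x^k\in X$ with $x^k\to0$, $x^k/\|x^k\|\to g$, and

$$\tfrac12x^{k\prime}Hx^k+o(\|x^k\|^2)-\bar\mu'l(x^k)+\tfrac12k\|h(x^k)\|^2<\|x^k\|^2/k.$$

The last two terms on the left are nonnegative, so each is $O(\|x^k\|^2)$. It follows that $g$ is one of the directions in the hypothesis and that $g'Hg\le0$, a contradiction. □

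Let $N$ be the convex cone of proximal normals to $X$ at the origin. Thus, $v\in N$ if $v'x\le K\|x\|^2$ for some $K$ and all $x\in X$. The multiplier set of (1) and the multiplier error are

$$\Lambda=\{\lambda:-\nabla q(0)-\nabla h(0)\lambda\in N\},\qquad d(\lambda)=\operatorname{dist}(\lambda,\Lambda). \tag{6}$$

Under (Q), the vector

$$\bar v=-\nabla q(0)-\nabla h(0)\bar\lambda$$

belongs to $N$. We then say that the problem is *of type* $(X,\bar v)$.

Fix $X$ and $\bar v\in N$, and define

$$s(x)=\max[\|x\|^2,-\bar v'x],\qquad X_\tau=\{x\in X:s(x)\le\tau^2\}. \tag{7}$$

When $\bar v=0$, the set $X_\tau$ is simply $X\cap\tau U$. Our main condition concerns its convex hull.

**(H)** There exist a polyhedral convex cone $G$ and $\kappa,K>0$ such that, for all small $\tau>0$,

$$X_\tau\subset G+K\tau^2U, \tag{8}$$

$$G\cap\kappa\tau U\subset\operatorname{conv}X_\tau+K\tau^2U. \tag{9}$$

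The second condition supplements (H). It asks that the directions of $G$ be approximated without convex combinations.

**(T)** For every $\epsilon>0$, there exist $K,\tau_0>0$ with the following property. If $F$ is a face of $G$ (possibly $G$ itself), $g\in F$ is a unit vector, and $0<\tau\le\tau_0$, then some $y\in X_{K\tau}$ satisfies

$$\|y-\tau g\|\le\epsilon\tau,\qquad \operatorname{dist}(y,F)\le K\tau^2.$$

We shall need a dual form of (H). Let $W$ be the convex cone of all $v$ such that $v'x\le Ks(x)$ for some $K$ and all $x\in X$.

**Lemma 2.2.** (a) If $\bar v+v\in N$, then $v\in W$. If $v'x\le s(x)$ on $X$, then $\bar v+v\in N$.

(b) If $W$ is polyhedral, there is a $K$ such that

$$v'x\le K\|v\|s(x),\qquad v\in W,\quad x\in X. \tag{10}$$

(c) Condition (H) holds if and only if $W$ is polyhedral and there exist $\kappa,K>0$ such that, for all small $\tau$,

$$\max_{x\in X_\tau}v'x\ge\kappa\tau\operatorname{dist}(v,W)-K\tau^2\|v\|\qquad\text{for all }v\in R^n. \tag{11}$$

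In this case, $G=W^\circ$.

**Proof.** (a) If $(\bar v+v)'x\le K\|x\|^2$ with $K\ge0$, then $v'x\le(K+1)s(x)$. If $v'x\le s(x)$, then

$$(\bar v+v)'x\le\max[\|x\|^2+\bar v'x,\,0],$$

and the second assertion follows from $\bar v\in N$.

(b) Every $v\in W$ is a nonnegative combination of a fixed finite set of generators, with coefficients of size $O(\|v\|)$.

(c) For a closed convex cone $G$, the support functions of $G\cap U$ and $G^\circ\cap U$ are $\operatorname{dist}(\cdot,G^\circ)$ and $\operatorname{dist}(\cdot,G)$. Hence, with $G=W^\circ$, (10) gives (8) and (11) gives (9).

Conversely, assume (H) for $\tau\le\tau_0$. We have $\operatorname{dist}(x,G)\le Ks(x)$ for $x\in X$ with $s(x)\le\tau_0^2$, and $\|x\|\le s(x)/\tau_0$ for the other points of $X$. Thus, $G^\circ\subset W$. Next, (9) gives (11) with $G^\circ$ in place of $W$. For $v\in W$, the left side is $O(\tau^2)$, which forces $v\in G^\circ$. □

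We now return to the examples.

**Example 2.1.** Assume (5). Let $x\in X$ be near the origin and be a local minimum on $X$ of a continuously differentiable function $\phi$. Then $x$ is an unconstrained local minimum of $\phi+K(1+\|\nabla\phi(x)\|)\nu$. Consequently, for some $\mu$,

$$-\nabla\phi(x)=\nabla l(x)\mu,\qquad \mu_j\ge0\ \ (j\in J_1),\qquad |\mu_j|\le K(1+\|\nabla\phi(x)\|). \tag{12}$$

Together with Taylor's formula, this shows that

$$N=\{\nabla l(0)\mu:\ \mu_j\ge0,\ j\in J_1\}.$$

Thus, $\Lambda$ consists of the $\lambda$-components of the Kuhn–Tucker multipliers.

Let $G=\{g\in N^\circ:\bar v'g\ge0\}$. A point of $X_\tau$ violates the linear conditions defining $G$ by $O(\tau^2)$, so Hoffman's lemma gives (8). For small $g\in G$, we have $\nu(g)=O(\|g\|^2)$. By (5), with a new constant $K$, there is a point

$$y\in X_{K\|g\|},\qquad \|y-g\|\le K\|g\|^2. \tag{13}$$

Hence, (H) and (T) hold for every $\bar v\in N$.

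**Example 2.2.** Let $X$ be the union of sets $X^1,\dots,X^p$ as in Example 1.1. Each $\bar v\in N$ is a proximal normal to every $X^i$. Let $G^i$ be the corresponding cones, and let $G=G^1+\dots+G^p$. Inclusion (8) is immediate. Every $g\in G$ is the average of vectors $g^i\in G^i$ of norm $O(\|g\|)$, which gives (9). Hence, (H) holds for every $\bar v\in N$.

**Example 2.3.** In Example 1.3, let $G$ be the null space of $\nabla l(0)'$. Then $N=G^\perp$, and $\operatorname{dist}(x,G)=O(\|x\|^2)$ on $X$. This gives (8), and also $s(x)=O(\|x\|^2)$ on $X$.

By Guignard's condition, finitely many tangent vectors $g^i$ positively span $G$. The curve selection lemma (Ref. 12) states that a point in the closure of a semianalytic set is the endpoint of an analytic arc in that set. Applied to $\{(t,g):t>0,\ l(tg)=0\}$ at $(0,g^i)$, it gives points $tg^i+o(t)\in X$ for all small $t>0$. These points are within $O(t^2)$ of their projections on $G$, and the convex hull of the projections contains $G\cap\kappa tU$ for some $\kappa>0$. Hence, (H) holds for every $\bar v\in N$.

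**Example 2.4.** If $X$ is a cone and $\bar v=0$, then $X_\tau=\tau X_1$. Dividing (8)–(9) by $\tau$, we see that (H) holds exactly when $\operatorname{conv}X$ is polyhedral. It holds for the matrices of rank at most one and fails for a circular cone in $R^3$.

## 3. Convergence Analysis: Necessary and Sufficient Conditions

Fix $R_0\ge1$ so large that

$$q_0(x)=R_0\|x\|^2-\bar v'x\ge s(x)\qquad\text{on }X.$$

For a matrix $E$ with orthonormal columns, we call

$$\text{minimize } q_0(x),\qquad \text{subject to } E'x=0,\quad x\in X, \tag{14}$$

a *test problem*. It is of type $(X,\bar v)$, with $\bar\lambda=0$ and $\rho=0$. In one-step estimates, $x$ denotes any minimizer of $L_c(\cdot,\lambda)$ over $X\cap B$, and $\lambda^+=\lambda+ch(x)$.

**Proposition 3.1.** Let $X$ be a closed set containing the origin, and let $\bar v\in N$. The following are equivalent.

(a) Condition (H) holds.

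(b) For every problem of type $(X,\bar v)$, there exist $c^*,\delta,M>0$ and $\beta\in(0,1)$ such that, whenever $c\ge c^*$ and $\|\lambda-\bar\lambda\|\le\delta$,

$$d(\lambda^+)\le\beta d(\lambda),\qquad \|x\|\le Md(\lambda)/\sqrt c,\qquad \|\lambda^+-\lambda\|\le2d(\lambda). \tag{15}$$

(c) For every test problem with one or two eliminated constraints, there exist $c,\delta,M>0$ and $\beta\in(0,1)$ such that every sequence (3) with $c_k\equiv c$ and $\|\lambda_0\|\le\delta$ satisfies

$$\|x_k\|+d(\lambda_k)\le M\beta^kd(\lambda_0),\qquad k=0,1,\dots. \tag{16}$$

Suppose that $X$ is given by (4) and $\bar v=\nabla l(0)\bar\mu$, with $\bar\mu_j\ge0$ for $j\in J_1$. For large $R_0$, the test problems satisfy second-order sufficiency at $(0,\bar\mu)$. The proposition therefore remains true when (Q) is replaced by the classical hypothesis of Lemma 2.1. The same applies to the next result.

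**Proposition 3.2.** Assume (H). Then (T) holds if and only if, for every problem of type $(X,\bar v)$ and every $\beta\in(0,1)$, the estimates (15) hold with suitable $c^*,\delta,M$. Under (T), $\delta$ can be chosen independently of $\beta$.

**Proposition 3.3.** Let $X$ satisfy (4)–(5), and assume (Q). There exist $c^*,\delta,M>0$ such that, whenever $c\ge c^*$ and $\|\lambda-\bar\lambda\|\le\delta$,

$$\|x\|+d(\lambda^+)\le Md(\lambda)/c. \tag{17}$$

If $\Lambda=\{\bar\lambda\}$, then $\delta$ may be prescribed arbitrarily.

The last statement contains the two estimates of Proposition 3.1 of Ref. 1 on bounded sets of multipliers. We do not assert that the minimizer $x$ is unique.

The proofs require two lemmas. Below, $A=\nabla h(0)'$, and $C$ denotes positive constants independent of $c$, $\lambda$, and $\tau$.

**Lemma 3.1.** Assume (H) and (Q), and let $\Gamma=\{e:-A'e\in W\}$. There exist $\delta,a_0>0$ with the following property. If $\|\lambda-\bar\lambda\|\le\delta$, the projection $\hat\lambda$ of $\lambda$ on $\bar\lambda+\Gamma$ is the point of $\Lambda$ nearest to $\lambda$. Moreover, for $c\ge\max[1,2\rho]$ and all $y\in X\cap B$,

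$$\|\lambda^+-\hat\lambda\|^2+2ca_0\|x\|^2\le(1+16\rho/c)\,d(\lambda)^2+2cL_c(y,\lambda). \tag{18}$$

If $\Lambda=\{\bar\lambda\}$, any $\delta$ may be used.

**Proof.** By Lemma 2.2(a) and (10), the set $\Lambda$ is contained in $\bar\lambda+\Gamma$ and coincides with it near $\bar\lambda$. Since $\|\hat\lambda-\bar\lambda\|\le\delta$, the first assertion holds for small $\delta$.

On $B$, we have $L_\rho(y,\bar\lambda)=-\bar v'y+O(\|y\|^2)$. Combining this with (Q), we obtain $L_\rho(y,\bar\lambda)\ge2a_0s(y)$ on $X\cap B$ for some $a_0>0$. By (10) and Taylor's formula,

$$(\hat\lambda-\bar\lambda)'h(y)\ge-C\|\hat\lambda-\bar\lambda\|s(y).$$

For small $\delta$, therefore,

$$L_\rho(y,\hat\lambda)\ge a_0\|y\|^2,\qquad y\in X\cap B. \tag{19}$$

If $\Lambda=\{\bar\lambda\}$, then $\Gamma=\{0\}$ and $\hat\lambda=\bar\lambda$, so no restriction on $\delta$ is needed.

Write $d=d(\lambda)$. Comparing $x$ with the origin and using (19), we find

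$$0\ge L_c(x,\lambda)\ge-d\|h(x)\|+\tfrac12(c-\rho)\|h(x)\|^2,$$

so that $\|h(x)\|\le4d/c$. Expanding the square gives, for every $y$,

$$\|\lambda-\hat\lambda+ch(y)\|^2+2cL_0(y,\hat\lambda)=d^2+2cL_c(y,\lambda). \tag{20}$$

Apply this identity at $x$. By (19),

$$2cL_0(x,\hat\lambda)\ge2ca_0\|x\|^2-c\rho\|h(x)\|^2\ge2ca_0\|x\|^2-16\rho d^2/c.$$

Since $x$ is a minimizer, (18) follows. □

The second lemma is a form of a characterization due to Mirkil and Klee (Refs. 13–14). We include its short proof.

**Lemma 3.2.** Let $W\subset R^n$ be a convex cone containing the origin. If $W+Rz$ is closed for every $z\in W$, where $Rz$ denotes the span of $z$, then $W$ is polyhedral.

**Proof.** Taking $z=0$ shows that $W$ is closed. We use induction on $n$. If $W$ contains a line, the result follows by passing to the quotient by that line.

Otherwise, let $0\ne z\in W$. The cone $W+Rz$ also satisfies the hypothesis, because

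$$W+Rz+Ry=W+R(z+y),\qquad y\in W.$$

It contains a line, so it is finitely generated. Hence, $z+v\in W$ for all sufficiently small $v\in W+Rz$.

It follows that any $y\in W$ close to $z$ is the midpoint of the points $z$ and $2y-z$ of $W$. Such a $y$ can lie on an extreme ray only if that ray contains $z$. The unit vectors on extreme rays thus have no accumulation point and are finite in number. They generate the closed pointed cone $W$. □

**Proof of Proposition 3.1.** *(a) implies (b).* Take $\delta$ from Lemma 3.1, and put $v=-A'(\lambda-\bar\lambda)$ and $d=d(\lambda)$. If $d=0$, then (18) with $y=0$ gives (15). Let $d>0$. Hoffman's lemma gives

$$d=\operatorname{dist}(\lambda-\bar\lambda,\Gamma)\le C\operatorname{dist}(v,W).$$

By (11), for some $\kappa_1>0$ and every small $\tau$, there is a $y\in X_\tau$ with $v'y\ge\kappa_1\tau d-C\tau^2$. For $c\ge1$,

$$L_c(y,\lambda)\le-\bar v'y-v'y+Cc\|y\|^2\le-\kappa_1\tau d+C_1c\tau^2,$$

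where $C_1$ is independent of $c$. Choose $\tau=\kappa_1d/(2C_1c)$, which is small when $c^*$ is large. We obtain

$$L_c(y,\lambda)\le-\kappa_2d^2/c,$$

with $\kappa_2\in(0,1)$ independent of $c$. If also $c\ge16\rho/\kappa_2$, the right side of (18) is at most $(1-\kappa_2)d^2$. This proves all three estimates in (15).

*(b) implies (c).* If $\|\lambda_0-\bar\lambda\|\le(1-\beta)\delta/3$, the first and third estimates in (15) keep every iterate within $\delta$ of $\bar\lambda$. Iterating (15) gives (16).

*(c) implies (a).* We proceed in three steps.

*Step 1: Growth of the dual function.* Let $V$ be a subspace of dimension one or two, let the columns of $E$ be an orthonormal basis of $V$, and let $\Pi=EE'$. We use $v=-E\lambda\in V$ as the multiplier variable. The set $\Lambda$ becomes the convex set

$$\Omega=\{v\in V:\bar v+v\in N\},\qquad 0\in\Omega\subset W\cap V,$$

and we write $d(v)=\operatorname{dist}(v,\Omega)$. The function

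$$\psi(v)=\max_{x\in X\cap B}\{v'x-q_0(x)-\tfrac12c\|\Pi x\|^2\} \tag{21}$$

is convex and nonnegative on $V$. The method reads

$$v_{k+1}=v_k-c\Pi x_k,\qquad \Pi x_k\in\partial\psi(v_k).$$

Let $\hat v$ be the projection of $v$ on the closure of $\Omega$, so that $\|\hat v\|\le\|v\|$. For $\|v\|\le\delta$, (16) with $k=0$ shows that the maximizers in (21) have norm at most $Md(v)$. In particular, $\psi(\hat v)=0$. The subgradient inequality then gives

$$\psi(v)\le Md(v)^2,\qquad \|v\|\le\delta. \tag{22}$$

Choose $k$ with $M\beta^k<1/2$, and set

$$\theta=1+c(1+8M),\qquad \eta=\theta^{-k}/4.$$

We claim that $\psi(v)\ge\eta^2d(v)^2$ for $\|v\|\le\delta/2$. Suppose that this fails at $v$, and let $D=d(v)>0$. Start the method at $v_0=(v+\hat v)/2$, where $d(v_0)=D/2$. For $w\in V$ with $\|w\|\le\delta/4$, convexity and (22) give

$$0\le\psi(v_0+w)\le\tfrac12\psi(v)+\tfrac12\psi(\hat v+2w)\le\tfrac12\eta^2D^2+2M\|w\|^2.$$

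Let $\eta D\le t\le\delta/8$. Using this bound on the ball $\|w\|\le2t$, we see that subgradients at points within $t$ of $v_0$ have norm at most $(1+8M)t$. Thus, $\|v_j-v_0\|\le t$ implies $\|v_{j+1}-v_0\|\le\theta t$. By induction,

$$\|v_j-v_0\|\le\theta^j\eta D\le D/4\le\delta/8,\qquad j\le k.$$

Hence, $d(v_k)\ge D/4$, whereas (16) gives $d(v_k)<D/4$. The claim is proved.

Since $q_0\ge s$ on $X$ and $\Omega\subset W\cap V$, we conclude that

$$\max_{x\in X}\{v'x-s(x)\}\ge\kappa_V\operatorname{dist}(v,W\cap V)^2 \tag{23}$$

for some $\kappa_V>0$ and all sufficiently small $v\in V$.

*Step 2: The cone $W$ is polyhedral.* Let $v\in V$ and $z\in W$. For small $t>0$, we have $tz'x\le s(x)/2$ on $X$, and so

$$tv'x-s(x)\le t(v-z)'x-\tfrac12\|x\|^2\le\tfrac12t^2\|v-z\|^2.$$

Apply (23) to $tv$ and take the infimum over $z$. This yields

$$\operatorname{dist}(v,W\cap V)\le(2\kappa_V)^{-1/2}\operatorname{dist}(v,W),\qquad v\in V. \tag{24}$$

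If $v\ne0$ is in the closure of $W$, take $V=Rv$. The cone $W\cap V$ is closed, so (24) gives $v\in W$. Thus, $W$ is closed.

Now let $z\in W$, and let $v\ne0$ be in the closure of $W+Rz$, which is the tangent cone of $W$ at $z$. Then $\operatorname{dist}(z+tv,W)=o(t)$. With $V$ spanned by $z$ and $v$, (24) shows that $v$ is tangent to $W\cap V$ at $z$. A closed convex cone of dimension at most two is polyhedral, so $z+tv\in W$ for small $t>0$. Hence, $v\in W+Rz$, and Lemma 3.2 applies. In particular, (10) holds.

*Step 3: Proof of (11).* Choose a point $z$ in the relative interior of each of the finitely many faces of $W$. Fix one such $z$ and a unit vector $g\in W^\circ$ with $g'z=0$. Let $V$ be spanned by $z$ and $g$.

Fix $\gamma>0$ so small that $\gamma z'x\le s(x)/2$ on $X$ and that (23) applies to $\gamma z+tg$ for all small $t>0$. This point has distance $t$ from $W$. Hence, some $x\in X$ satisfies

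$$\gamma z'x+tg'x-s(x)\ge\kappa_Vt^2.$$

It follows that $g'x\ge\kappa_Vt$ and that $s(x)/2\le t\|x\|\le t\sqrt{s(x)}$. Thus, $s(x)\le4t^2$, and then $\gamma z'x\ge-2t^2$. With $\tau=2t$, we have found, for every small $\tau$, a point such that

$$x\in X_\tau,\qquad g'x\ge\kappa\tau,\qquad z'x\ge-K\tau^2. \tag{25}$$

Since $\|x\|\le\tau$, the same point serves, with $\kappa$ halved, for all unit vectors within $\kappa/2$ of $g$. By compactness, the constants and the range of $\tau$ in (25) can be chosen independently of $z$ and $g$.

Inequality (11) is trivial for $v\in W$. For $v\notin W$, write $v=w+tg$, where $w$ is the projection of $v$ on $W$ and $t=\operatorname{dist}(v,W)$. Then $g$ is a unit vector in $W^\circ$ orthogonal to $w$. Let $z$ be the point chosen in the face that has $w$ in its relative interior. Then $g'z=0$, and we may take $x$ as in (25).

There is a $\gamma_0>0$, depending only on the face, such that $\|w\|z-\gamma_0w\in W$. Applying (10) to this vector, we get

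$$\gamma_0w'x\ge\|w\|z'x-C\|w\|\tau^2\ge-(K+C)\|w\|\tau^2.$$

Since $v'x=w'x+tg'x$ and $\|w\|\le\|v\|$, this proves (11). Lemma 2.2(c) now gives (H). □

**Proof of Proposition 3.2.** Assume (T), and use the notation of Lemma 3.1. We may suppose that $d=d(\lambda)>0$. The vector $\lambda-\hat\lambda$ lies in $\Gamma^\circ=-AG$ and is orthogonal to $\hat\lambda-\bar\lambda$. By Hoffman's lemma,

$$\lambda-\hat\lambda=-Ag\qquad\text{for some }g\in G\text{ with }\|g\|\le Cd.$$

The vector $w=-A'(\hat\lambda-\bar\lambda)$ lies in $W=G^\circ$ and is orthogonal to $g$. Thus, $g$ belongs to the face $F=G\cap w^\perp$.

Given $\epsilon>0$ and a large $c$, apply (T) to $g/\|g\|$ with $\tau=\|g\|/c$. The resulting point $y$ satisfies

$$L_0(y,\hat\lambda)\le-\bar v'y-w'y+C\|y\|^2\le C_\epsilon d^2/c^2,$$

$$\|\lambda-\hat\lambda+ch(y)\|\le Cc\|y-g/c\|+Cc\|y\|^2\le C\epsilon d+C_\epsilon d^2/c,$$

where only $C_\epsilon$ depends on $\epsilon$. Substitution in (20) and (18) gives

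$$\|\lambda^+-\hat\lambda\|^2+2ca_0\|x\|^2\le(C\epsilon^2+C_\epsilon/c)\,d^2. \tag{26}$$

Any $\beta>0$ is attained by choosing first $\epsilon$ and then $c^*$, without changing $\delta$.

Conversely, let $0<\epsilon<1$, and consider the test problem with $E=I$. Choose $c$ and $\delta$ such that (15) holds with $\beta=\epsilon^2$. We use the notation of Step 1 above, with $V=R^n$.

Write a given face as $F=G\cap z^\perp$ with $z\in W$. Scale $z$ so that $\|z\|\le\delta/2$ and $z'x\le s(x)/2$ on $X$; then $z\in\Omega$. Let $g\in F$ be a unit vector, let $0<t\le\delta/2$, and let $x$ be a maximizer in (21) at $v=z+tg$. Since $\Omega\subset G^\circ$,

$$t-cg'x=g'(v-cx)\le d(v-cx)\le\epsilon^2t.$$

The number $g'x$ is a subgradient of the function $t\mapsto\psi(z+tg)$. Integration therefore gives

$$\psi(z+tg)\ge(1-\epsilon^2)t^2/(2c).$$

Put $\tau=t/c$ and complete the square in (21). We obtain

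$$q_0(x)-z'x+\tfrac12c\|x-\tau g\|^2\le\tfrac12c\epsilon^2\tau^2.$$

Here $q_0(x)-z'x\ge\max[s(x)/2,-z'x]$. Thus, $\|x-\tau g\|\le\epsilon\tau$, and both $s(x)$ and $-z'x$ are at most $c\tau^2$. By (8) and Hoffman's lemma, $\operatorname{dist}(x,F)=O(\tau^2)$, uniformly in $g$. There are finitely many faces, so (T) follows. □

**Proof of Proposition 3.3.** In the first part of the preceding proof, take $y$ from (13), applied to $g/c$. Then (26) holds with right side $Cd^2/c$. Hence, $\|x\|\le Cd/c$, and $\lambda^+$ is bounded.

For large $c$, the point $x$ is near the origin and interior to $B$. By (12),

$$\nabla q(x)+\nabla h(x)\lambda^++\nabla l(x)\mu=0,$$

where $\mu$ is bounded and $\mu_j\ge0$ for $j\in J_1$. The pair $(\lambda^+,\mu)$ therefore satisfies the linear system that defines the Kuhn–Tucker multipliers at the origin, up to an error $C\|x\|$. Hoffman's lemma gives $d(\lambda^+)\le C\|x\|$, and (17) follows. The last assertion follows from the last assertion of Lemma 3.1. □

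## 4. Lower Bounds on the Rate of Convergence

Each problem constructed in this section satisfies the classical second-order sufficiency condition, with $\Lambda=\{0\}$. If all its constraints were eliminated, the method would converge linearly for large $c$ from nearby multipliers, and superlinearly as $c_k\to\infty$ (Ref. 2). The slower behavior below is thus caused by retaining constraints.

**Example 4.1.** *A Ratio Independent of the Penalty.* Let

$$q=0,\qquad h(x)=x_1a_1+x_2a_2,\qquad X=\{x\in R^2:x_1x_2=0\},$$

where $a_1,a_2\in R^2$ are unit vectors at an angle $\varphi\in(0,\pi/2)$. Condition (H) holds by Example 2.2. For $c_k\ge1$ and small $\lambda_0$, the vector $\lambda_{k+1}$ is the shorter of the projections of $\lambda_k$ on $a_1^\perp$ and $a_2^\perp$. This is the matching pursuit iteration of Ref. 15, and

$$\|\lambda_{k+1}\|=\|\lambda_k\|\cos\varphi,\qquad k\ge1,$$

however fast $c_k$ grows. Thus, the ratio in Proposition 3.1 can be arbitrarily close to one.

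In the next two examples, $m=1$, and the function

$$p(u)=\min\{q(x):x\in X,\ h(x)=u\}$$

is even and convex. The value $u_k=h(x_k)$ is then characterized by

$$-\lambda_{k+1}=-\lambda_k-c_ku_k\in\partial p(u_k), \tag{27}$$

provided the corresponding minimizer lies in $B$, as it does for small $\lambda_k$.

Suppose that $c_k\equiv c>0$ and that $p'(u)$ is asymptotic to a positive multiple of $u^{1/\sigma}$ as $u\downarrow0$, where $\sigma>1$. For small $\lambda_0\ne0$, (27) shows that $|\lambda_k|$ decreases to zero and that $|\lambda_k|-|\lambda_{k+1}|$ is asymptotic to a positive multiple of $|\lambda_{k+1}|^\sigma$. The increments of $|\lambda_k|^{1-\sigma}$ then tend to a positive limit. Writing $\asymp$ for equality up to factors bounded above and below independently of $k$, we have

$$|\lambda_k|\asymp k^{-1/(\sigma-1)},\qquad |u_k|\asymp k^{-\sigma/(\sigma-1)}. \tag{28}$$

**Example 4.2.** *Abadie's Condition Does Not Suffice.* Let

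$$q(x)=x_2,\qquad h(x)=x_1,\qquad X=\{x\in R^2:x_2\ge0,\ x_1^4\le x_2^3\}.$$

The set $X$ is convex, and its tangent cone equals its linearized cone at every point. Second-order sufficiency holds with $\bar\mu=(1,0)$, since there are no nonzero critical directions. Here $p(u)=|u|^{4/3}$, so $|\lambda_k|\asymp k^{-1/2}$ for every fixed $c$.

**Example 4.3.** *Quadratic Equations.* Chains of quadratic relations are a familiar source of exponentially small exponents in error bounds (see Ref. 16). The following chain is compatible with second-order sufficiency. Let $r\ge2$, write $x=(\xi_0,\dots,\xi_r)$, and take $q(x)=\|x\|^2$ and $h(x)=\xi_r$. Retain the $r$ equations

$$\xi_0=\xi_1^2,\qquad \xi_i^2=\xi_0\xi_{i-1},\quad i=2,\dots,r.$$

With zero multipliers, the Hessian of the Lagrangian is $2I$. On $X$, the coordinate $\xi_r$ may have either sign, the other coordinates are nonnegative, and

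$$|\xi_i|=\xi_1^{\omega_i},\qquad \omega_0=2,\qquad \omega_i=2-2^{1-i}\quad(i\ge1).$$

Therefore,

$$p(u)=\sum_{i=0}^r|u|^{2\omega_i/\omega_r}.$$

All the exponents exceed one, and the least is $2^r/(2^r-1)$. Thus, $\sigma=2^r-1$. For every fixed $c>0$ and all small $\lambda_0\ne0$, (28) gives

$$|\lambda_k|\asymp k^{-1/(2^r-2)},\qquad \|x_k\|\asymp k^{-2^{r-1}/(2^r-2)}.$$

The remaining constructions use the fact that every closed set is the zero set of a $C^\infty$ function.

**Example 4.4.** *Cycling for Every Large Penalty.* Let $n=1$, $q(x)=-x^2/2$, and $h(x)=x$. Let $X$ consist of the origin and the points $\pm t_j$, where $t_j=1/j!$. Given $c\ge2$, take any $j\ge c$ with $t_j\in B$, and let $\lambda=-ct_j/2$. Then

$$L_c(x,\lambda)=\tfrac12(c-1)x^2-\tfrac12ct_jx.$$

This function equals $-t_j^2/2$ at $t_j$. It is nonnegative for $x\le0$ and for $x\ge2t_j$. For $0<x\le t_{j+1}$, it is at least $-ct_jt_{j+1}/2>-t_j^2/2$.

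Hence, $t_j$ is the unique minimizer on $X$, and $\lambda^+=-\lambda$. By symmetry, the method has period two. Such cycles occur arbitrarily close to $\bar\lambda=0$.

We close with the estimate that survives for an arbitrary retained set. Part (a) below is the usual monotonicity argument; a step reduced by the convexification parameter also appears in Ref. 5. Part (b) shows that, for nonincreasing error bounds, the estimate cannot be improved.

**Proposition 4.1.** (a) Assume (Q), and replace the update in (3) by $\lambda_{k+1}=\lambda_k+\alpha_kh(x_k)$, where $0<\alpha_k\le c_k-\rho$. Then

$$\sum_k\alpha_k\|x_k\|^2\le\|\lambda_0-\bar\lambda\|^2/(2a).$$

In particular, if $\rho=0$, the method (3) itself satisfies $\sum_kc_k\|x_k\|^2<\infty$.

(b) Let $c_k\ge1$, let $\epsilon_k\ge0$ be nonincreasing with $\sum_kc_k\epsilon_k^2<\infty$, and let $\eta_k\to0$. There is a problem in two variables, with one linear eliminated equation and one $C^\infty$ retained equation, that satisfies second-order sufficiency and (Q) with $\rho=0$, has $\Lambda=\{0\}$, and admits a sequence (3) with

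$$\lambda_k\to0,\qquad |\lambda_k|\ge\eta_k,\qquad \|x_k\|\ge\epsilon_k\qquad\text{for all }k.$$

**Proof.** (a) From $L_{c_k}(x_k,\lambda_k)\le0$ and (Q),

$$(\lambda_k-\bar\lambda)'h(x_k)+\tfrac12\alpha_k\|h(x_k)\|^2\le-a\|x_k\|^2.$$

Hence,

$$\|\lambda_{k+1}-\bar\lambda\|^2\le\|\lambda_k-\bar\lambda\|^2-2a\alpha_k\|x_k\|^2,$$

and the result follows by summation.

(b) Put $T_j=c_0+\dots+c_j$ and $\Delta_j=\epsilon_j^2-\epsilon_{j+1}^2$. Then $\sum_jT_j\Delta_j=\sum_kc_k\epsilon_k^2<\infty$. Choose $b_j$ decreasing to zero such that

$$b_j\ge\max\Big[\eta_j,\ 1/T_j,\ \Big(\sum_{i\ge j}T_i\Delta_i\Big)^{1/2}\Big].$$

The last bound ensures that $\sum_jT_j\Delta_j/b_j<\infty$. Choose indices $i(j)$ with $T_{i(j)}\ge2T_j$, and define

$$u_k=\sum_{j\ge k}\frac{\Delta_j}{b_j}+\sum_{j:\,i(j)\ge k}\frac{2(b_j-b_{j+1})}{T_{i(j)}},\qquad v_k=\sum_{i\ge k}c_iu_i.$$

Interchanging sums gives $v_0=\sum_jT_j\Delta_j/b_j+2b_0<\infty$. Both sequences are therefore nonincreasing and tend to zero. Moreover,

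$$u_k-u_{k+1}\ge\frac{\Delta_k}{b_k},\qquad v_{k+1}\ge\sum_{j\ge k}\frac{2(T_{i(j)}-T_k)}{T_{i(j)}}(b_j-b_{j+1})\ge b_k. \tag{29}$$

Let $p$ be the even convex function on $[-u_0,u_0]$ with $p(0)=0$ and slope $v_{k+1}$ on $[u_{k+1},u_k]$. Writing points of the plane as $(u,y)$, take

$$q=y^2,\qquad h=u,\qquad X=\{(u,\sqrt{p(u)}):|u|\le u_0\},$$

and let $B$ contain $X$. Second-order sufficiency holds with zero multipliers.

Since $T_ku_k\le v_0$, we have $v_{k+1}\ge1/T_k\ge u_k/v_0$. Hence, $p(u)\ge u^2/(2v_0)$, which gives (Q) with $\rho=0$. Since $p(u)=o(|u|)$, we have $\Lambda=\{0\}$.

Finally, $v_{k+1}=v_k-c_ku_k$ belongs to $\partial p(u_k)$. By (27), the method generates $\lambda_k=-v_k$ and $x_k=(u_k,\sqrt{p(u_k)})$. From (29), $|\lambda_k|\ge b_k\ge\eta_k$ and

$$\|x_k\|^2\ge p(u_k)=\sum_{j\ge k}v_{j+1}(u_j-u_{j+1})\ge\sum_{j\ge k}\Delta_j=\epsilon_k^2.\qquad\square$$

The constraint in Example 4.4 is not analytic. We have not determined whether, for analytic data, second-order sufficiency alone makes the unmodified method (3) locally convergent for all large fixed $c$. By Example 4.3, such convergence need not be linear.
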